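# Sound Markov abstractions of subexponential size for smooth conservative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a labeled Markov chain needs in order to reproduce, with a guarantee, the output law of a deterministic system up to time $T$. For piecewise $C^2$ systems on a bounded state space, with an almost everywhere continuous initial density, we construct chains with a failure state that never overestimate the probability of an output word. Their total variation and Cantor-Kantorovich distances to the system can be computed exactly from the chain alone. Suppose in addition that the system preserves its initial measure and satisfies an integrability condition at its singularities. Then the number $N(T)$ of states needed for a fixed error satisfies $\sum_T T^{-2}\log N(T)<\infty$. It is thus subexponential, whatever the entropy and without any hyperbolicity. This bound is exact: every nondecreasing $g$ with $\sum_T T^{-2}g(T)<\infty$ is eventually a lower bound on $\log N(T)$ for some $C^\infty$ volume-preserving system, even among chains that carry no guarantee.

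## I. Introduction

A finite abstraction is useful for verification when it is small and its error is known. Banse, Romao, Abate and Jungers [1] abstract a deterministic system with a random initial state by a labeled Markov chain whose states are output words. They select these words with a Cantor-Kantorovich metric, and they use the chain to estimate the probability of remaining safe over a given horizon.

Their work leaves two questions open. The first concerns guarantees, since behavioural inclusion does not bound the error on a probability. The second concerns size. Storing all words up to the horizon $T$ is exact, but it takes exponentially many states when the outputs have positive entropy. A grid fine enough to absorb the growth of errors over $T$ steps is exponentially large too. It is therefore natural to expect that chaos makes accurate abstractions exponentially large.

We show that this is false for smooth conservative systems, even when the abstraction has to certify its own error. Our chain follows the dynamics on a grid, with a little artificial noise. It also carries a memory, which is one rounded matrix updated by a Riccati recursion. This matrix certifies that the noisy paths can be deformed into true orbits with almost no change of probability. When the certificate is lost, the chain declares a failure. An eigenvalue count shows that failures are rare.

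Error bounds for Markov abstractions are known for stochastic systems [3], [4], where they rely on the noise of the system. The lower bounds of [5] concern abstractions that enclose the trajectory issued from a given cell, which is a different task from reproducing a law. The symbolic models of Katok [6] and Sarig [7] need nonzero Lyapunov exponents. The operator that we monitor is the one used in finite-time and least-squares shadowing [8], [9]. Tupper [10] related shadowing to approximation in distribution, and [11] shows that shadowing orbits can have the wrong statistics. Probabilistic shadowing with polynomial bounds is proved in [12] for certain linear skew products. Quadratic forms attached to an abstraction are used in [13] to certify uniform hyperbolicity.

**Contributions** For piecewise $C^2$ systems with an almost everywhere continuous initial density, we construct abstractions that are sound at all horizons (Theorem 1). Under an invariance and integrability assumption, we determine the worst-case growth of their size with the horizon, at fixed accuracy (Theorems 2 and 3). This assumption covers every volume-preserving $C^2$ diffeomorphism of a compact manifold with piecewise smooth output regions. Neither the invariance nor the integrability can be dropped (Proposition 2). Finally, we give a system for which $O(T)$ states suffice, while the refinement procedure of [1] needs exponentially many (Proposition 3). Our construction uses a model of the system, and it does not remove the dependence on the dimension.

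**Outline** Section II fixes the setting, and Section III constructs the abstractions. Section IV bounds their size from above and below. Section V draws consequences for verification and data-driven methods, and Section VI concludes. Auxiliary proofs are in the appendices.

**Notations** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norms, and $\preceq$ for the order on symmetric matrices. For a sequence of vectors, $\|e\|_\infty=\max_t|e_t|$.

## II. Preliminaries

In this section, we quantify the smoothness of a system and define soundness.

### A. Dynamical systems

A system $\Sigma=(X,A,f,h)$ consists of a Borel set $X\subseteq[0,1]^d$, a finite alphabet $A$, and Borel maps $f:X\to X$ and $h:X\to A$. It evolves by
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad x_0\sim\lambda .$$
We do not require $f$ to be invertible. For $w\in A^{T+1}$, let $[w]$ be the set of initial states with $y_0\dots y_T=w$, and let $\mathbb P_\lambda(w)=\lambda([w])$.

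**Assumption 1.** The measure $\lambda$ has a density $\rho:\mathbb R^d\to[0,\infty)$ that is continuous almost everywhere.

By monotone convergence, the quantity
$$\omega(K)=1-\int\inf_{|x'-x|<2/K}\rho(x')\,dx$$
then decreases to $0$ as $K\to\infty$.

**Definition 1 (Regularity radius).** For $x\in\mathbb R^d$, let $r(x)$ be the largest $r\in[0,1]$ such that the open ball of radius $r$ around $x$ lies in $X$ and, on this ball, $h$ is constant, $f$ is $C^2$, and $\|Df\|,\|(Df)^{-1}\|,\|D^2f\|\le1/r$. □

The function $r$ is $1$-Lipschitz. It vanishes on the output boundaries and at the singularities of $f$.

Let $\mathbf z=(z_0,\dots,z_T)$ be any sequence with all $r(z_t)>0$, and let $J_t=Df(z_t)$. Define
$$L(\mathbf z):(v_0,\dots,v_{T+1})\mapsto(v_{t+1}-J_tv_t)_{0\le t\le T},\qquad G(\mathbf z)=L(\mathbf z)L(\mathbf z)^\top .$$
The matrix $G$ is block tridiagonal, with $G_{t,t}=I+J_tJ_t^\top$ and $G_{t,t-1}=-J_t$.

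**Definition 2 (Regular sequence).** For $K\ge1$, the sequence $\mathbf z$ is *$K$-regular* if $r(z_t)\ge1/K$ for all $t$ and $G(\mathbf z)\succeq K^{-2}I$. We write $K_T(x)$ for the least $K$ such that $(x,f(x),\dots,f^T(x))$ is $K$-regular, and $K_T(x)=\infty$ if there is none. □

The condition on $G$ says that each equation $Lv=e$ has a solution with $|v|\le K|e|$. Since $v_0$ is free, it does not limit the growth of $Df^t$.

**Lemma 1.** Let $\mathbf z$ be $K$-regular. Every block of consecutive terms of $\mathbf z$ is $K$-regular. Every $\mathbf z'$ with $\|\mathbf z'-\mathbf z\|_\infty\le1/(2K^2)$ is $2K$-regular.

*Proof.* A block corresponds to a principal submatrix of $G$. For the second claim, $r(z'_t)\ge1/(2K)$ and $\|L(\mathbf z')-L(\mathbf z)\|\le K/(2K^2)$. The least singular value of $L(\mathbf z')$ is therefore at least $1/(2K)$. ∎

### B. Labeled Markov chains

A labeled Markov chain $\Gamma$ has finitely many states, an initial measure $\mu$, a transition matrix $\tau$ and a labeling $l$. We allow labels in $A\cup\{\bot\}$. Let $p_\Gamma(w)$ be the probability that its label sequence starts with $w$. Let $\mathsf{TV}_T(\Sigma,\Gamma)$ be the total variation distance between the laws of $y_0\dots y_T$ in $\Sigma$ and in $\Gamma$. For $\gamma\in(0,1)$, set
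$$\mathsf{CK}_\gamma(\Sigma,\Gamma)=(1-\gamma)\sum_{T\ge0}\gamma^T\,\mathsf{TV}_T(\Sigma,\Gamma).$$
This is the form of the Cantor-Kantorovich metric given in [2]. The metric of [1] corresponds to $\gamma=1/2$.

**Definition 3 (Sound abstraction).** The chain $\Gamma$ is *sound* if it has a single state labeled $\bot$, this state is absorbing, and
$$p_\Gamma(w)\le\mathbb P_\lambda(w)\quad\text{for all } w\in A^*.$$
We write $\zeta$ for the hitting time of this state and call $\mathsf F_T(\Gamma)=\Pr(\zeta\le T)$ the *failure probability*. □

A sound chain emits no spurious word before it fails. It also knows its own error.

**Proposition 1.** If $\Gamma$ is sound, then for all $T$ and all $U\subseteq A^{T+1}$,
$$p_\Gamma(U)\le\mathbb P_\lambda(U)\le p_\Gamma(U)+\mathsf F_T(\Gamma).$$
Moreover, $\mathsf{TV}_T(\Sigma,\Gamma)=\mathsf F_T(\Gamma)$ and $\mathsf{CK}_\gamma(\Sigma,\Gamma)=\mathbb E\,\gamma^\zeta$.

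*Proof.* On $A^{T+1}$, the measure $\mathbb P_\lambda-p_\Gamma$ is nonnegative and has total mass $\mathsf F_T$. This gives the first two claims. The third follows by summing over $T$. ∎

Let $N(T,\delta)$ be the least number of states of any chain with $\mathsf{TV}_T\le\delta$. Let $N_{\rm s}(T,\delta)\ge N(T,\delta)$ be the same minimum over sound chains.

## III. A procedure to construct sound abstractions

In this section, we define one chain for each integer $K\ge2$. We prove that it is always sound, and we bound its failure probability.

### A. Abstractions with a Riccati memory

Set
$$\sigma=\frac1{d^2(32K)^{10}},\qquad\Delta=\frac{\sigma}{5d^2K^2},\qquad\varepsilon=\frac1{(8K)^2}.$$
Tile $[0,1)^d$ by half-open cubes of side $\Delta$, called cells. A cell $B$ with centre $c_B$ is *admissible* if $r(c_B)\ge1/(4K)$. In that case, let $J_B=Df(c_B)$, and call a cell $B'$ a *successor* of $B$ if
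$$B'\subseteq f(c_B)+[-\sigma',\sigma']^d,\qquad\sigma'=\sigma-2dK\Delta .$$
For $x\in B$, we have $|f(x)-f(c_B)|\le2dK\Delta$. Hence, for every $x\in B$:

- **(S1)** each successor of $B$ lies in $f(x)+[-\sigma,\sigma]^d$;
- **(S2)** if $e\in(1-\frac1{dK})[-\sigma,\sigma]^d$, then a cell that contains $f(x)+e$ is a successor of $B$.

Let $\rho_K(B)$ be the infimum of $\rho$ over the points at distance at most $1/K$ from $B$. We write $\rho_K(x)=\rho_K(B)$ for $x\in B$.

For a symmetric matrix $M$, let $\operatorname{rd}(M)$ be obtained by rounding the entries of $M-2\varepsilon I$ to the nearest multiple of $\varepsilon/d$. Then
$$\varepsilon I\preceq M-\operatorname{rd}(M)\preceq3\varepsilon I.\tag{1}$$

**Definition 4 (Riccati memory abstraction).** The chain $\Gamma_K$ is defined as follows.

- Its states are an absorbing state $\bot$ and the pairs $(B,D)$. Here $B$ is admissible, and $D$ is symmetric, has entries in $(\varepsilon/d)\mathbb Z$, and satisfies $0\prec D\preceq17K^2I$. The label of $(B,D)$ is $h(c_B)$.
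- For each admissible $B$, the pair $(B,\operatorname{rd}(I+J_BJ_B^\top))$ has initial mass $e^{-1/K}\Delta^d\rho_K(B)$.
- From $(B,D)$, for each admissible successor $B'$ of $B$, let
$$D'=\operatorname{rd}\big(I+J_{B'}(I-D^{-1})J_{B'}^\top\big).\tag{2}$$
If $D'\succ0$, the chain moves to $(B',D')$ with probability $e^{-1/K}(\Delta/2\sigma)^d$.
- All remaining initial and transition mass goes to $\bot$. □

The initial masses sum to at most one because $\rho_K\le\rho$, and the transition masses do so by (S1). The bound $D'\preceq17K^2I$ is automatic because $\|J_{B'}\|\le4K$.

### B. Soundness and failure probability

Two lemmata are needed. A path of $\Gamma_K$ that avoids $\bot$ is determined by its cells, and the first lemma says which sequences of cells the memory lets through.

**Lemma 2.** Let $B_0,\dots,B_T$ be admissible cells with centres $\mathbf c$. Compute $D_0,D_1,\dots$ as in Definition 4, for as long as they are positive definite. If $D_0,\dots,D_T\succ0$, then $\mathbf c$ is $8K$-regular. Conversely, if $\mathbf c$ is $4K$-regular, then $D_0,\dots,D_T\succ0$.

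*Proof.* Let $G=G(\mathbf c)$. By (1) and (2),
$$D_0=G_{0,0}-E_0,\qquad D_t=G_{t,t}-E_t-G_{t,t-1}D_{t-1}^{-1}G_{t-1,t},$$
with $\varepsilon I\preceq E_t\preceq3\varepsilon I$. Thus $D_0,\dots,D_t$ are exactly the successive Schur complements of $G(c_0,\dots,c_t)-\operatorname{diag}(E_0,\dots,E_t)$. They are all positive definite if and only if this matrix is. The first claim follows from $\varepsilon=(8K)^{-2}$. The second follows by induction on $t$ from $(4K)^{-2}=4\varepsilon$. ∎

Rounding errors therefore do not accumulate along a path.

Now fix $T\ge1$, and let $\Omega=\{r>0\}^{T+1}$. On $\Omega$, define
$$F(\mathbf z)=(z_{t+1}-f(z_t))_{0\le t<T},\qquad\Psi(\mathbf z)=(z_0,F(\mathbf z)).$$
The map $\Psi$ is injective, and its differential is triangular with unit diagonal. It is thus a volume-preserving diffeomorphism onto an open set. We call $\Psi^{-1}(z,e)$, when it exists, the *$e$-orbit* of $z$. The second lemma, proved in Appendix A, changes the perturbation $e$ at a small cost in volume.

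**Lemma 3.** Let $k\ge1$, $\eta\in(0,1]$ and $\|e'-e\|_\infty\le\eta/(24d(2k)^9)$. Let $R$ be the set of points whose $e$-orbit is $k$-regular. There is an injective $C^1$ map $\Theta$, defined on an open set containing $R$, such that for all $z\in R$:

1. the $e'$-orbit of $\Theta(z)$ stays within $\eta/(6k^2)$ of the $e$-orbit of $z$;
2. $\det D\Theta(z)\ge\exp(-\eta(T+1))$.

**Theorem 1.** Suppose that Assumption 1 holds. For every integer $K\ge2$, the chain $\Gamma_K$ is sound and has at most $C_dK^{2d^2+14d}$ states, where $C_d$ depends only on $d$. For every $T$,
$$\mathsf F_T(\Gamma_K)\le\lambda(K_T>K)+\omega(K)+\frac{3(T+1)}K.\tag{3}$$

*Proof.* There are $O_d(K^{12d})$ cells. Each of the $d(d+1)/2$ free entries of $D$ takes $O_d(K^4)$ values. This gives the number of states.

Fix $T$ and set $q=\exp(-(T+1)/K)$. When $T=0$, the argument below applies with $\Theta$ equal to the identity. For $w\in A^{T+1}$, let $Z_w\subseteq\Omega$ be the union of the products $B_0\times\dots\times B_T$ of admissible cells such that each cell is a successor of the previous one, $D_0,\dots,D_T\succ0$, and the labels spell $w$. Definition 4 gives
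$$p_{\Gamma_K}(w)=q\,(2\sigma)^{-dT}\int_{Z_w}\rho_K(z_0)\,d\mathbf z .$$
By (S1), $F(Z_w)\subseteq[-\sigma,\sigma]^{dT}$. Let $e$ be uniform on this cube, and let $Z_w(e)$ be the set of points whose $e$-orbit lies in $Z_w$. Changing variables by $\Psi$, we obtain
$$p_{\Gamma_K}(w)=q\,\mathbb E_e\int_{Z_w(e)}\rho_K(z)\,dz.\tag{4}$$
Note that $\|e\|_\infty\le\sigma\sqrt d\le1/(24dK(32K)^9)$. Lemma 3 thus applies between $e$ and $0$, in either direction, with $\eta=1/K$ and any $k\le16K$.

We first prove soundness. By Lemmata 2 and 1, every sequence in $Z_w$ is $16K$-regular. Fix $e$, and apply Lemma 3 from $e$ to $0$ with $k=16K$. For $z\in Z_w(e)$, the true orbit of $\Theta(z)$ stays at distance less than $1/(16K)$ from the $e$-orbit of $z$, so it has the same outputs. Hence $\Theta(z)\in[w]$. Also $|\Theta(z)-z|\le1/K$, so $\rho(\Theta(z))\ge\rho_K(z)$. Since $\Theta$ is injective,
$$\mathbb P_\lambda(w)\ge\int_{\Theta(Z_w(e))}\rho\ \ge\ q\int_{Z_w(e)}\rho_K .$$
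Averaging over $e$ and using (4) gives $\mathbb P_\lambda(w)\ge p_{\Gamma_K}(w)$.

We now prove (3). With probability at least $1-T/K$, every $e_t$ lies in the smaller cube of (S2). Fix such an $e$, and apply Lemma 3 from $0$ to $e$ with $k=K$. Here $R=\{K_T\le K\}$.

Let $x\in R$. By Lemma 1, the $e$-orbit of $\Theta(x)$ is $2K$-regular, and the centres of its cells form a $4K$-regular sequence. These cells are therefore admissible. They succeed one another by (S2), and they pass the memory test by Lemma 2. Hence $\Theta(x)\in\bigcup_wZ_w(e)$. Moreover, $\rho_K(\Theta(x))\ge\inf_{|x'-x|<2/K}\rho(x')$. It follows that
$$\sum_w\int_{Z_w(e)}\rho_K\ \ge\ q\int_R\rho_K(\Theta(x))\,dx\ \ge\ q\,\big(\lambda(R)-\omega(K)\big).$$
Summing (4) over $w$ and using $q^2\ge1-2(T+1)/K$ gives (3). ∎

By Proposition 1, the right value of $K$ need not be known in advance.

**Algorithm 1** $\mathrm{Certify}(\Sigma,\lambda,T,\delta)$

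1. Set $K\gets2$.
2. Construct $\Gamma_K$, and compute $\mathsf F_T(\Gamma_K)$ by $T$ matrix-vector products.
3. If $\mathsf F_T(\Gamma_K)\le\delta$, return $\Gamma_K$. Otherwise set $K\gets2K$ and go to step 2.

## IV. The size of Markov abstractions

In this section, we bound the size of the output of Algorithm 1. We then show that, in the worst case, no labeled Markov chain has a better growth in $T$.

### A. An upper bound

**Assumption 2.** There is an $f$-invariant probability measure $\nu$ with
$$\mathcal I:=\int\log(1/r)\,d\nu<\infty .$$
Moreover, there is a random pair $(x,x')$ such that $x\sim\lambda$, the law of $x'$ is absolutely continuous with respect to $\nu$, and almost surely $r(f^t(x))>0$ for all $t$ and $|f^t(x)-f^t(x')|\to0$ exponentially fast.

**Remark 1.** The second part holds with $x'=x$ whenever $\lambda\ll\nu$. This is the conservative case. For example, let $f$ be a volume-preserving $C^2$ diffeomorphism of a compact manifold, and let the output boundaries lie in finitely many compact pieces of $C^1$ hypersurfaces. Triangulate the manifold and lay the simplices out in $[0,1]^d$. Then $r$ is at least a constant times the distance to finitely many such pieces, so $\mathcal I<\infty$ for the volume $\nu$. Assumption 2 thus holds for every $\lambda$ with a density. No ergodicity or hyperbolicity is needed. The general form of the assumption also allows transients, such as convergence to an exponentially stable cycle on which $r>0$. □

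The key estimate adapts the determinant argument that Craig and Simon [16] used for the density of states of random Jacobi matrices.

**Lemma 4.** Let $\nu$ be an invariant probability measure with $\mathcal I<\infty$. There is a nonincreasing function $n$ on $(0,\infty)$ such that $\int_0^\infty n\le(d+1)(\mathcal I+1)$ and
$$\nu(K_T>e^\ell)\le(T+2)\,n(\ell)\qquad\text{for all }T\ge0,\ \ell>0.$$

*Proof.* Almost every orbit stays in $\{r>0\}$. Let $G_M(x)=G(x,\dots,f^M(x))$, and let $\#_M(x,\ell)$ be the number of its eigenvalues below $e^{-2\ell}$. Set
$$n_1(\ell)=\liminf_{M\to\infty}\frac1M\int\#_M(x,\ell)\,d\nu(x).$$

Inside $\{0,\dots,M\}$, take $\lfloor M/(T+2)\rfloor$ windows of $T+1$ consecutive indices, separated by single indices. Since $G_M$ is block tridiagonal, the corresponding principal submatrix is block diagonal, with blocks $G_T(f^{i(T+2)}(x))$. By Cauchy interlacing, $\#_M(x,\ell)$ is at least the number of these blocks that have an eigenvalue below $e^{-2\ell}$. By invariance,
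$$\nu\big(G_T\not\succeq e^{-2\ell}I\big)\le(T+2)\,n_1(\ell).$$

Next, deleting the first block column of $L$ leaves a square matrix of determinant one. Hence $\det G_M\ge1$, and the eigenvalues $\xi_i$ of $G_M$ satisfy $\sum\log^+(1/\xi_i)\le\sum\log^+\xi_i$. With Hadamard's inequality, this gives
$$\int_0^\infty\#_M\,d\ell=\frac12\sum_i\log^+\frac1{\xi_i}\le\frac12\log\det(I+G_M)\le\frac d2\sum_{t=0}^M\log\frac3{r(f^t(x))^2}.$$
Fatou's lemma yields $\int n_1\le d(\mathcal I+1)$.

Finally, $n_2(\ell)=\nu(r<e^{-\ell})$ has integral $\mathcal I$. A union bound over $t\le T$ shows that $n=n_1+n_2$ has the required properties. ∎

The next lemma, proved in Appendix B, deals with transients. It is trivial in the conservative case.

**Lemma 5.** Under Assumption 2, there is almost surely a finite $C$ such that $\log K_T(x)\le C(1+\log K_T(x'))$ for all $T$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. Then Algorithm 1 terminates for every $T$. The number $M(T)$ of states of its output satisfies
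$$\sum_{T\ge1}\frac{\log M(T)}{T^2}<\infty\qquad\text{and}\qquad\log M(T)=o(T).$$
The same bounds therefore hold for $N_{\rm s}(T,\delta)$ and $N(T,\delta)$.

*Proof.* Choose $\kappa>0$ such that $\nu(E)\le\kappa$ implies $\Pr(x'\in E)\le\delta/4$. Let $\ell_T$ be the length of the interval $\{\ell>0:n(\ell)>\kappa/(T+2)\}$. By Lemma 4, $\nu(K_T>e^{\ell_T+1})\le\kappa$.

Choose a constant $C$ for which the conclusion of Lemma 5 holds with probability at least $1-\delta/4$. Then
$$\lambda\big(K_T>e^{C(\ell_T+2)}\big)\le\delta/2 .$$
Choose $K_\delta$ with $\omega(K_\delta)\le\delta/4$. By (3), $\mathsf F_T(\Gamma_K)\le\delta$ as soon as
$$K\ge K^*(T):=\max\big\{e^{C(\ell_T+2)},\ 12(T+1)/\delta,\ K_\delta\big\}.$$
The algorithm thus stops with $K\le2K^*(T)$, so $\log M(T)=O(1+\ell_T+\log T)$.

It remains to bound $\ell_T$. Exchanging sum and integral, and then telescoping, we get
$$\sum_{T\ge0}\frac{\ell_T}{(T+2)(T+3)}=\int_0^\infty\sum_{T:\,T+2>\kappa/n(\ell)}\frac{d\ell}{(T+2)(T+3)}\le\frac1\kappa\int_0^\infty n<\infty .$$
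Since $\ell_T$ is nondecreasing, we also have $\ell_T/T\le\sum_{S\ge T}\ell_S/S^2\to0$. ∎

### B. A matching lower bound

What forces a chain to be large is chaos that is later played backwards. Our examples are skew products in the spirit of the $T,T^{-1}$ transformation [17].

Let $\mathcal M$ be the mapping torus of the automorphism $\Lambda=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\mathbb T^2$. It consists of the points $(z,s)\in\mathbb T^2\times[0,1]$, with $(z,1)$ identified with $(\Lambda z,0)$. Let $\phi$ be the flow $\dot s=1$, which preserves volume. Take a Markov partition $\mathcal P$ of $\Lambda$ into parallelograms [18]. We use only that it can be chosen so that every itinerary of length $m$ has area at most $C_1e^{-c_1m}$, with $c_1>0$. For $s\in[0,1)$, set
$$h(z,s)=(\mathcal P(z),\lfloor2s\rfloor).$$
The following lemma is proved in Appendix C.

**Lemma 6.** Let $\xi$ be uniform on $\mathcal M$, let $S$ be an independent random $\frac14$-Lipschitz function, and let $y_t=h(\phi^{S(t)}\xi)$. Let $m\ge1$ be an integer. Suppose that, with probability at least $1-\beta$, there are two adjacent intervals in $[0,T]$ on which $S$ first rises and then falls, each time monotonically and by at least $m+2$. Then every chain with $N$ states satisfies
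$$\mathsf{TV}_T\ge1-\beta-(T+1)\sqrt{C_1Ne^{-c_1m}}.$$

We also use the rotation of $\mathbb R/\mathbb Z$ by $\alpha=(\sqrt5-1)/2$. By the three-distance theorem, there is $c_0\in(0,1)$ with the following property.

- **(R)** Any $n$ consecutive points of an orbit cut the circle into arcs whose lengths lie in $[c_0/n,\,1/(c_0n)]$.

**Theorem 3.** Let $g:\mathbb N\to[0,\infty)$ be nondecreasing. The following are equivalent.

1. $\sum_{T\ge1}g(T)/T^2<\infty$.
2. For some system satisfying Assumptions 1 and 2, and some $\delta\in(0,1)$, we have $\log N_{\rm s}(T,\delta)\ge g(T)$ for all large $T$.
3. There is a $C^\infty$ diffeomorphism of a compact $5$-manifold, preserving a smooth volume $\lambda$ and with polyhedral output regions, such that for every $\delta\in(0,1)$ we have $\log N(T,\delta)\ge g(T)$ for all large $T$.

*Proof.* Statement 3 implies statement 2 by Remark 1, and statement 2 implies statement 1 by Theorem 2. Assume statement 1. We build an area-preserving flow with a very slow lane, and we let it drive $\phi$ forwards and then backwards.

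*The speed in the lane.* Fix a smooth function $\psi$ supported in $[0,1]$, with $|\psi|\le\frac14$ and $\psi(1-\theta)=-\psi(\theta)$. Take it nonnegative on $[0,\frac12]$, with $a:=\int_0^{1/2}\psi>0$. For $j\ge4$, let
$$m_j=\frac{2^j}{j^2}+\frac{g(\lceil20\cdot2^j/c_0\rceil)}{ac_1},\qquad b_j=2^{-j}m_j,\qquad v_j=\sum_{i\ge j}b_i .$$
The sequence $m_j$ is nondecreasing, and $\sum b_j<\infty$ by Cauchy condensation. Choose $j_0\ge4$ with $v_{j_0}<\frac14$.

For $j\ge j_0$, let $w$ increase from $1/m_{j+1}$ to $1/m_j$ on $[v_{j+1},v_j]$. Use a rescaled copy of one smooth monotone step that is flat at both ends and has mean $\frac12$. Since $b_j\ge j^{-2}$, the $k$-th derivative of $w$ on this interval is $O_k(j^{2k+2}2^{-j})$. All derivatives thus tend to zero at the origin. Hence $w$ extends to a smooth $1$-periodic function that is positive off $\mathbb Z$ and has mean one.

Let $U(v)=\int_0^vw$. Then $U(v_j)\ge b_j/(2m_j)=2^{-j-1}$. Therefore, for $j\ge j_0$,
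$$0<U(v)\le2^{-j-1}\quad\Longrightarrow\quad0<w(v)\le1/m_j.\tag{5}$$

*The system.* Form a torus from the points $(\theta,v)\in[-1,2]\times\mathbb R/\mathbb Z$ by gluing $(2,v)$ to $(-1,v+\alpha)$. Let $\chi:[-1,2]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ near both ends. Set
$$\mathcal H=(1-\chi(\theta))\,v+\chi(\theta)\,U(v).$$
On the product of this torus with $\mathcal M$, consider
$$\dot\theta=\partial_v\mathcal H,\qquad\dot v=-\partial_\theta\mathcal H,\qquad\dot s=\psi(\theta).$$
This vector field is well defined, smooth and divergence-free. Let $f$ be its time-one map, let $\lambda$ be the normalised volume, and let the output be $h(z,s)$. The outputs have the form of Lemma 6, with $S(t)=\int_0^t\psi(\theta(t'))\,dt'$.

*The lower bound.* During a lap from $\theta=-1$ to $\theta=2$, the value $u=\mathcal H\bmod1$ is constant. It increases by $\alpha$ from one lap to the next. The duration of a lap is finite for $u\ne0$, and its integral over $u$ is the area of the torus, which is $3$. By Birkhoff's theorem, with probability tending to one, $[0,T]$ contains $\lfloor T/4\rfloor$ complete laps.

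By (R), for large $T$ one of these laps has $0<u\le5/(c_0T)$. Let $j=\lfloor\log_2(c_0T/10)\rfloor$, so that $u\le2^{-j-1}$ and $20\cdot2^j/c_0\ge T$. By (5), this lap crosses $\theta\in[0,1]$ at a constant speed of at most $1/m_j$. Meanwhile $S$ rises by at least $am_j$ and then falls by the same amount. Lemma 6, with $m=\lfloor am_j\rfloor-2$, gives
$$\log N(T,\delta)\ge ac_1m_j-O(\log T)\ge g(T)+ac_1\frac{2^j}{j^2}-O(\log T).$$
This exceeds $g(T)$ for large $T$. ∎

For example, some smooth conservative systems need $\exp(T/\log^2T)$ states at all large horizons. No system satisfying Assumptions 1 and 2 needs $\exp(T/\log T)$ states at all large horizons.

Both parts of Assumption 2 matter, as shown in Appendix D.

**Proposition 2.** For each of the following descriptions, there is a system that satisfies Assumption 1 and has $N(T,\frac13)\ge e^{cT}$ for some $c>0$ and all large $T$.

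1. The map is real analytic and the output regions are polyhedral, but $\lambda$ is not invariant.
2. The map is piecewise affine and preserves $\lambda$, and $\lambda(r<e^{-\ell})=O(1/\ell)$.

## V. Application: verification, data and memory

In this section, we return to the tasks considered in [1].

### A. Abstraction-based analysis

**Corollary 1.** Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$.

1. Consider a property of $y_0\dots y_T$ given by a deterministic automaton with $Q$ states, for instance a safety property. An interval of length at most $\delta$ that contains its probability can be computed deterministically in $Q\,e^{o(T)}$ operations. Here an operation is an arithmetic step or an evaluation of $f$, $Df$, $h$, $r$ or $\rho_K$.
2. As $\gamma\to1$, there are sound chains with $\mathsf{CK}_\gamma\le\delta$ and $\exp(o(1/(1-\gamma)))$ states.

*Proof.* For the first claim, run Algorithm 1, propagate the product of its output with the automaton for $T$ steps, and apply Proposition 1. For the second, use $\mathsf{CK}_\gamma\le\mathsf F_T+\gamma^{T+1}$, and apply Theorem 2 with error $\delta/2$ and $T=\lceil\log(2/\delta)/(1-\gamma)\rceil$. ∎

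### B. Abstractions built from outputs

Without a model we lose soundness and efficiency. However, subexponentially many traces still suffice, even when the law is spread over exponentially many words.

**Corollary 2.** Let $T\ge1$, and let an integer $N\ge N(T,\delta)$ be given. From
$$O\big(\delta^{-2}(N^2\log(2N|A|T/\delta)+\log(1/\beta))\big)$$
independent output traces, one can select an $N$-state chain that has $\mathsf{TV}_T\le7\delta$ with probability at least $1-\beta$. Under Assumptions 1 and 2, one may take $N=e^{o(T)}$.

*Proof.* Consider the $N$-state chains whose probabilities are multiples of $1/k$, where $k=\lceil N(T+1)/\delta\rceil$. There are at most $(|A|+1)^N(k+1)^{N^2+N}$ of them, and one has $\mathsf{TV}_T\le2\delta$. For each pair of candidates, take the set of words to which the first gives more mass than the second. The minimum distance estimate [19, Theorem 6.3] has error at most three times the best error, plus twice the largest empirical deviation on these sets. By Hoeffding's inequality, that deviation is at most $\delta/2$ with the stated probability. ∎

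Output words cannot replace the hidden states of these chains. The procedure Refine of [1] returns a finite set $W$ of words whose sets $[w]$ partition $X$ up to a null set. The associated chain $\Gamma_W$ labels each word by its first letter and has
$$\mu_w=\lambda([w]),\qquad\tau_{w,w'}=\lambda\big(f^{-1}[w']\mid[w]\big).$$

Consider the product of the rotation $u\mapsto u+\alpha$ with the baker's map, under Lebesgue measure. We view the baker's map as the shift on sequences of fair bits $(z_i)_{i\in\mathbb Z}$. Let the output be $(\iota(u),z_0)$, where $\iota$ is the indicator of $[1-\alpha,1)$. The words of $\iota$ of length $m$ correspond one to one to the arcs cut by $m+1$ consecutive orbit points [20, Chapter 6]. The next result is proved in Appendix E.

**Proposition 3.** This system satisfies Assumptions 1 and 2, and $N(T,0)\le2(T+2)$. However, for every $\delta<1$ there is $c>0$ such that, for large $T$, every $W$ as above with $\mathsf{TV}_T(\Sigma,\Gamma_W)\le\delta$ has $|W|\ge e^{cT}$.

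The bound holds whichever metric guides Refine. It does not cover partitions that also use past outputs.

## VI. Conclusions

We have constructed Markov abstractions that certify their own error. Under Assumptions 1 and 2, their size is subexponential in the horizon, and the convergence of $\sum g(T)/T^2$ describes exactly which lower bounds $e^{g(T)}$ can occur. Positive entropy alone is therefore no obstacle to small abstractions.

The rate in Theorem 2 necessarily depends on the system, and the exponent in Theorem 1 is far from optimised. We do not know whether such abstractions can be learned from outputs in subexponential time, nor what the right statement is for systems with inputs.

## Appendix A. Proof of Lemma 3

We use a deformation in the manner of Moser [14]. Let $b=e'-e$. On $\Omega$, let $M=DF$, which has full row rank, and let $P=MM^\top$ and $M^+=M^\top P^{-1}$. The vector field $V=M^+b$ is $C^1$, and its flow satisfies $F(\varphi_s(\mathbf z))=F(\mathbf z)+sb$.

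We first estimate $V$ at a $\bar k$-regular sequence, where $\bar k=2k$. The matrix $P$ is a principal submatrix of $G$, so $\bar k^{-2}I\preceq P\preceq4\bar k^2I$. As in [15], we use that it is banded. In the series
$$P^{-1}=\frac1{4\bar k^2}\sum_{n\ge0}\Big(I-\frac P{4\bar k^2}\Big)^n,$$
the $(s,t)$ block of the $n$-th term vanishes for $n<|s-t|$. Hence $\|(P^{-1})_{s,t}\|\le\bar k^2(1-1/(4\bar k^4))^{|s-t|}$. Summing over a row gives
$$\|P^{-1}b\|_\infty\le8\bar k^6\|b\|_\infty,\qquad\|V\|_\infty\le16\bar k^7\|b\|_\infty\le\frac\eta{6k^2}.$$

Let $M_i$ be the derivative of $M$ in one scalar coordinate. It has at most one nonzero block, whose norm is at most $\bar k$. We have
$$\partial_iV=(I-M^+M)M_i^\top P^{-1}b-M^+M_iV .$$
Since $I-M^+M$ is an orthogonal projection and $\|M^+\|\le\bar k$, it follows that $|\partial_iV|\le24\bar k^9\|b\|_\infty$. There are $d(T+1)$ coordinates, so $|\operatorname{div}V|\le\eta(T+1)$.

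Now start the flow at a $k$-regular sequence. By Lemma 1, these estimates hold within distance $1/(2k^2)$ of it, in the norm $\|\cdot\|_\infty$. The flow thus exists up to time one and moves by at most $\eta/(6k^2)$. By Liouville's formula, $\det D\varphi_1\ge\exp(-\eta(T+1))$.

On its open domain, $\Psi\varphi_1\Psi^{-1}$ is injective and has the form $(z,u)\mapsto(\tilde\Theta(z,u),u+b)$. Since $\Psi$ has unit Jacobian, $\det\partial_z\tilde\Theta=\det D\varphi_1$. The map $\Theta=\tilde\Theta(\cdot,e)$ has the required properties. ∎

## Appendix B. Proof of Lemma 5

Write $x_t=f^t(x)$ and $x'_t=f^t(x')$. By Birkhoff's theorem, the averages of $\log(1/r(x'_t))$ almost surely have a finite limit. In particular $\log r(x'_t)=o(t)$. Since $r$ is Lipschitz, $r(x_t)\ge r(x'_t)/2$ for large $t$. Hence there is almost surely $C\ge2$ such that, for all $t$,
$$|x_t-x'_t|\le Ce^{-t/C},\qquad\prod_{s<t}\frac1{r(x_s)}\le C^t .$$

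Let $K=K_T(x')$ and $t_0=\min\{\lceil C\log(2CK^2)\rceil,\,T+1\}$. By Lemma 1, $(x_{t_0},\dots,x_T)$ is $2K$-regular or empty.

Given $e$ with $|e|=1$, we can therefore solve $v_{t+1}-J_tv_t=e_t$ for $t\ge t_0$ with norm at most $2K$. In the empty case, take $v_{T+1}=0$. For $t<t_0$, put $v_t=J_t^{-1}(v_{t+1}-e_t)$. Then $|v_t|\le C^{t_0}(2K+t_0)$, and also $r(x_t)\ge C^{-t_0}$. Thus
$$K_T(x)\le2K+t_0C^{t_0}(2K+t_0),$$
and the logarithm of the right-hand side is $O(1+\log K)$. ∎

## Appendix C. Proof of Lemma 6

For a word $y$ and a time $t$, read $y_t,y_{t-1},\dots,y_0$, merge equal neighbouring letters, and keep at most the first $2m$ letters. Call the result $R_t^-(y)$. Define $R_t^+(y)$ in the same way from $y_t,y_{t+1},\dots,y_T$.

Let $E_t$ be the event that the values of $S$ at the integers of $[0,T]$ rise monotonically by at least $m+1$ on a stretch ending at $t$, and fall monotonically by at least $m+1$ on a stretch starting at $t$. By hypothesis and the Lipschitz bound, $\Pr(\bigcup_tE_t)\ge1-\beta$.

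Along an orbit of $\phi$, the output changes exactly when $2s$ crosses an integer. One time step crosses at most one such level. On $E_t$, both $R^-_t(y)$ and $R^+_t(y)$ therefore list the first $2m$ outputs met by the backward orbit of $\phi^{S(t)}\xi$. Given $S$, this point is uniform, and the list determines a $\mathcal P$-itinerary of length $m$. Hence, for every word $b$,
$$\Pr(E_t,\ R_t^-(y)=b)\le\kappa:=C_1e^{-c_1m}.$$

In the chain, $R^-_t$ and $R^+_t$ are independent given the state $i$ at time $t$. So both equal $b$ with probability $\sum_i\pi_iq_i^-(b)q_i^+(b)$, for some probability vectors $\pi$ and $q_i^\pm$ that depend on $t$. Couple the two words so that they agree with probability $1-\mathsf{TV}_T$. Then
$$1-\mathsf{TV}_T-\beta\le\sum_{t,b}\min\Big\{\kappa,\sum_i\pi_iq_i^-(b)q_i^+(b)\Big\}\le\sum_{t,i}\sqrt{\kappa\pi_i}\sum_b\sqrt{q_i^-(b)q_i^+(b)}.$$
Two applications of the Cauchy-Schwarz inequality bound this by $(T+1)\sqrt{\kappa N}$. ∎

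## Appendix D. Proof of Proposition 2

*First system.* On $(\mathbb R/2\pi\mathbb Z)\times[0,1]\times\mathcal M$, take the time-one map of
$$\dot\theta=v,\qquad\dot v=-v^2,\qquad\dot s=\tfrac14\cos\theta,$$
with output $h(z,s)$. Let $\lambda$ be uniform on $\{v\ge\frac12\}$. Then $\theta(t)=\theta_0+\log(1+v_0t)$.

For large $T$, the angle sweeps $[\theta(T)-4\pi,\theta(T)]$ during $[0,T]$. On this range, $dt/d\theta=t+1/v_0\ge e^{-4\pi}T$. The range contains a half-period on which $\cos\theta\ge0$, followed by one on which $\cos\theta\le0$. So $S$ rises and then falls by at least $e^{-4\pi}T/2$, and Lemma 6 applies with $\beta=0$.

*Second system.* Take the system of Section V-B and add a third output bit
$$\chi(u,z)=\sum_{i=1}^nz_{-i}z_{-n-i}\bmod2,\qquad\text{where }n=2^j\text{ for }u\in(2^{-j-1},2^{-j}].$$
The set where $n>\ell/4$ has measure $O(1/\ell)$. Elsewhere the singularities lie in $O(2^{\ell/2})$ planes. Hence $\lambda(r<e^{-\ell})=O(1/\ell)$.

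Let $n$ be the largest power of two not exceeding $c_0T/16$, and let $w=y_0\dots y_{\lfloor T/2\rfloor}$. By (R), $w$ confines $u_0$ to an arc of length at most $2/(c_0T)$. By (R) again, there is a time $t=t(w)\in[3T/4,T]$ at which this arc has been rotated into $(\frac1{2n},\frac1n]$.

Let $U$ and $V$ be the two consecutive blocks of $n$ baker bits output just before $t$, and let $\chi$ be the third output at $t$. In the system, given $w$, the pair $(U,V)$ is uniform and $\chi=\langle U,V\rangle\bmod2$.

In an $N$-state chain, condition on $w$ and on the state $i$ at time $t-n-1$. Then $U$ and $(V,\chi)$ are independent. Given $w$, call a value of $U$ or of $V$ *heavy* if its conditional probability exceeds $2^{-0.6n}$ for some $i$. Each of $U$ and $V$ has at most $N2^{0.6n}$ heavy values.

Define the test $\Phi=(-1)^{\chi+\langle U,V\rangle}$ if $\mathbb P_\lambda(w)>0$, the letters read are in $A$, and neither $U$ nor $V$ is heavy. Set $\Phi=0$ otherwise. In the system, $\mathbb E\Phi\ge1-2N2^{-0.4n}$.

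For the chain, we use the inner product bound of [21]. The matrix $((-1)^{\langle U,V\rangle})$ has norm $2^{n/2}$, and the conditional laws restricted to values that are not heavy have Euclidean norm at most $2^{-0.3n}$. So $|\mathbb E\Phi|\le2^{-0.1n}$ in the chain. Hence
$$2\,\mathsf{TV}_T\ge1-2N2^{-0.4n}-2^{-0.1n},$$
which proves the claim. ∎

## Appendix E. Proof of Proposition 3

The system preserves $\lambda$, and its singularities lie in finitely many planes, so both assumptions hold. The rotation has $T+2$ words of length $T+1$. The chain on these words, together with a fresh fair bit at each step, is exact up to time $T$.

*Truncation.* Let $\ell=\lfloor c_2T\rfloor$, with $c_2<\frac12$ chosen below. Let $W'$ be obtained from $W$ by cutting all longer words to length $\ell$. It again defines a partition. Both chains are stationary, and they give the same probability to paths through their common states. Each new block has measure at most $2^{-\ell}$. Hence their laws up to time $T$ differ by at most $(T+1)|W|2^{-\ell}$.

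*The law of $\Gamma_{W'}$.* Let $\mathsf E$ be conditional expectation on the partition $W'$, and let $\mathbb P_\lambda(y)>0$. Then $p_{\Gamma_{W'}}(y)=\int\phi_0\,d\lambda$, where
$$\phi_T=1_{[y_T]},\qquad\phi_t=\mathsf E\big(1_{[y_t]}\cdot\phi_{t+1}\circ f\big).$$
If a word $v$ has a prefix $w\in W'$, then $\mathsf E1_{[v]}=\lambda([v]\mid[w])\,1_{[w]}$. Otherwise $\mathsf E1_{[v]}=1_{[v]}$.

Each step thus adds a letter on the left and may remove letters on the right. The letter $y_j$ is removed at the largest $t=t(j)$ for which $y_t\dots y_{j-1}$ has a prefix in $W'$. Setting $t(j)=0$ if there is no such $t$, we get
$$p_{\Gamma_{W'}}(y)=\prod_{j=0}^T\mathbb P_\lambda\big(y_j\mid y_{t(j)}\dots y_{j-1}\big),\qquad j-t(j)\le\ell.\tag{6}$$

*Loss of mass.* Every factor in (6) is at most $\frac12$, because of the fair bit. Let $J$ be the arc cut by $0,\alpha,\dots,\ell\alpha$ that contains $-\alpha$, and let $(u_j)$ be an orbit that produces $y$.

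Suppose that $u_j\in J$. A context of length $m\le\ell$ confines $u_j$ to an arc cut by $0,\alpha,\dots,m\alpha$. This arc contains $-\alpha$, where $\iota$ changes value. By (R), each side carries a fraction at least $c_0^2/2$ of the arc. The $j$-th factor is then at most $\frac12(1-c_0^2/2)$.

By (R), the orbit meets $J$ in every $\lceil(\ell+1)/c_0^2\rceil+1$ consecutive steps. For small $c_2$ and large $T$, there are thus at least $c_0^2/(4c_2)$ such times $j>T/2$. Also by (R), a word $y_0\dots y_{\lfloor T/2\rfloor}$ has at most $2c_0^{-2}\,2^{T-\lfloor T/2\rfloor}$ continuations of positive $\mathbb P_\lambda$-probability. Summing (6), we obtain
$$p_{\Gamma_{W'}}\big(\{y\in A^{T+1}:\mathbb P_\lambda(y)>0\}\big)\le2c_0^{-2}\,(1-c_0^2/2)^{c_0^2/(4c_2)}.$$
Choose $c_2$ so that the right-hand side is at most $(1-\delta)/2$. Then $\mathsf{TV}_T(\Sigma,\Gamma_W)\le\delta$ forces $(T+1)|W|2^{-\ell}\ge(1-\delta)/2$, which proves the claim. ∎
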